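# The Price of Exact Side Information in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and El Khadir showed that polynomial vector fields can approximate a dynamical system while exactly preserving a symmetry or a Hamiltonian structure. They asked how such results change in discrete time. We study the degree that a polynomial *map* needs in order to approximate a flow map uniformly while keeping these structures.

For the time-$T$ map of the simple pendulum on $[-1,1]^2$ and any fixed accuracy $\varepsilon\le 1/5$, the least degree of an exactly time-reversible approximation is $2^{\Theta(T)}$. Degree $T^{1+o(1)}$ suffices if a fixed small violation of reversibility is tolerated. The exponential upper bound comes from a quantitative version of Turaev's theorem: on a compact set, a smooth symplectic diffeomorphism of the plane is within $\varepsilon$ of a symplectic polynomial map of degree polynomial in $1/\varepsilon$.

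Exact side information can also destroy geometric convergence. In every even dimension $n$, there is an analytic flow map whose distance to all symplectic polynomial maps of large degree $d$ is at least $\exp(-Cd^{n/(n+1)}\log d)$. For reversible polynomial maps of the plane, the bound improves to $\exp(-C\log^2 d)$.

## 1. Motivation and problem formulation

When a physical system is observed only once every $T$ units of time, velocities may be impossible to estimate. The natural object to learn is then the map that takes one snapshot to the next. Conservation laws and symmetries remain valuable in this situation, and one would like the learned map to obey them.

For vector fields, Ahmadi and El Khadir [1] developed a framework in which such knowledge, called *side information*, is imposed on a polynomial model of a chosen degree. They justify polynomial models by two density theorems. Under mild assumptions, one side information constraint can be imposed exactly [1, §5.1]. Any list of constraints can be imposed up to a tolerance $\delta$ [1, §5.2]. Their first question for future research is how these results compare with their counterparts in discrete time [1, §6].

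To make this question precise, let $\Phi_T$ be the time-$T$ map of $\dot z=f(z)$ and let $\Omega\subset\mathbb R^n$ be compact. Write $\|g\|_\Omega:=\max_{z\in\Omega}\|g(z)\|_2$. We ask for the least degree of a polynomial map $p:\mathbb R^n\to\mathbb R^n$ such that
$$\|p-\Phi_T\|_\Omega\le\varepsilon$$
and $p$ satisfies the side information that $\Phi_T$ inherits from $f$. A one-dimensional example shows that the answer can be infinite.

**Example 1.** The vector field $f(z)=1-z^2$ on $\Omega=[-1,1]$ is even, which is a group symmetry in the sense of [1]. Its flow map
$$\Phi_T(z)=\frac{z+\tanh T}{1+z\tanh T}$$
inherits the identity $\Phi_T(-\Phi_T(z))=-z$. A polynomial that obeys this identity has $(\deg p)^2=1$. Since $\Phi_T$ is not affine for $T>0$, it is not a limit of such polynomials.

In the rest of the paper, we consider Hamiltonian systems. For these, approximations with exact side information do exist, and the issue is their degree.

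### 1.1. Outline and contributions of the paper

In Section 2, we define the two kinds of side information that we study, time reversibility and symplecticity.

In Section 3, we prove lower bounds. Reversible polynomial approximations of the pendulum need degree exponential in $T$ (Theorem 3.1). This happens in a region where all orbits are periodic and $\Phi_T$ has Lipschitz constant $O(T)$. We then show that polynomial maps with exact side information cannot converge geometrically to certain analytic flow maps (Theorem 3.3). For symplecticity, this holds in every even dimension and for *all* symplectic polynomial maps, however they are constructed.

In Section 4, we prove upper bounds in the plane. Exact symplecticity can be achieved with degree polynomial in $1/\varepsilon$ (Theorem 4.1). The exponential lower bound is sharp up to the constant in the exponent (Theorem 4.2). With a tolerance $\delta>0$, nearly linear degree suffices (Proposition 4.5). Exact and approximate satisfaction of side information are therefore separated exponentially.

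Section 5 lists limitations and open questions.

### 1.2. Related work

The closest earlier result is due to Turaev [16]. He proved that compositions of polynomial Hénon maps approximate symplectic diffeomorphisms; see [2, 5] for holomorphic and analytic counterparts. Models for learning built on compositions of this kind appear in [7, 15]. Valperga et al. [17] obtain exactly reversible polynomial models from the formula $R\circ P^{-1}\circ R\circ P$, which we borrow in Section 4.

These works establish density. Constructions that cut time into small steps give degree bounds exponential in the number of steps. We are not aware of an earlier degree bound that is polynomial in $1/\varepsilon$. Nor do we know earlier lower bounds that separate the degree of such approximations from that of unconstrained ones.

Several of our tools are classical:

- The winding of pairs of points is a standard invariant in surface dynamics [9], and its boundedness under a single twist map is familiar from [12]. We combine it with the degree formula of Friedland and Milnor [8].
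- Counting sign patterns to bound approximation errors goes back to Warren [18]. Our additional ingredient is a bound on the dimension of the variety of symplectic polynomial maps. See [11] for the related variety of maps with Jacobian one.
- The upper bounds use commutators of shears as in [5], quasi-interpolation [14], and a Newton scheme in the style of Moser [13].
- Our device for performing many commutators at once was inspired by the displacement arguments in [6] and by the staircase functions in Kolmogorov's superposition theorem.

## 2. Side information in discrete time

Let $n$ be even and write $z=(x,y)$ with $x,y\in\mathbb R^{n/2}$. Set
$$R(x,y):=(x,-y),\qquad J:=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad X_H:=J\nabla H .$$
Unless stated otherwise, $\Omega=[-1,1]^n$. We consider two constraints on a smooth map $g:\mathbb R^n\to\mathbb R^n$.

- **Time reversibility (Rev).** This is the condition $g(Rg(z))=Rz$ for $z\in\Omega$. Flow maps inherit it from the symmetry $f(Rz)=-Rf(z)$. In the notation of [1], this symmetry is $\mathbf{Sym}(F_2,\sigma,\rho)$ with $\sigma(-1)=R$ and $\rho(-1)=-R$.

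- **Symplecticity (Symp).** This is the condition $Dg(z)^TJ\,Dg(z)=J$ for $z\in\Omega$. Flow maps inherit it from the constraint $\mathbf{Ham}$ of [1]. For $n=2$, it reads $\det Dg=1$.

Following [1], we say that $g$ *$\delta$-satisfies* a constraint if the two sides differ by at most $\delta$ in norm on $\Omega$.

A polynomial identity that holds on $\Omega$ holds everywhere. Hence a polynomial map $p$ satisfying **Rev** is an *automorphism*, meaning that it has a polynomial inverse, namely $R\circ p\circ R$. In the plane, automorphisms are built from the *shears*
$$V_u(x,y):=(x,\,y+u(x)),\qquad W_v(x,y):=(x+v(y),\,y).$$

**Theorem 2.1** (Jung, van der Kulk; see [8, §2]). *Every polynomial automorphism $p$ of $\mathbb R^2$ can be written as*
$$p=A_k\circ W_{v_k}\circ A_{k-1}\circ\cdots\circ W_{v_1}\circ A_0,$$
*where the $A_i$ are invertible affine maps, the $v_i$ are polynomials of degree at least two, and $\deg p=\deg p^{-1}=\prod_i\deg v_i$. In particular, $k\le\log_2\deg p$.*

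Our main example is the simple pendulum, which is also a test case in [1]:
$$\dot x=y,\qquad \dot y=-\sin x,\qquad E(x,y):=\tfrac12y^2+1-\cos x. \tag{1}$$
Its flow maps satisfy both constraints. An oscillation of energy $E<2$ has period
$$\tau(E)=4\int_0^{\pi/2}\Big(1-\tfrac E2\sin^2\varphi\Big)^{-1/2}d\varphi,$$
which is analytic and strictly increasing in $E$.

For $\kappa\le1$, the set $K(\kappa):=\{|x|\le\pi/2,\ E\le\kappa\}$ is convex and is invariant under both $R$ and the flow. We have $\Omega\subset K(0.96)$, and $K(1)$ lies in the disk $B(0,3)$. Since $\|\nabla E\|_2<2$ on $K(1)$, the $\zeta$-neighborhood of $K(\kappa-2\zeta)$ is contained in $K(\kappa)$.

Finally, the map $\Psi(\theta,z):=\Phi_{\theta\,\tau(E(z))}(z)$ is smooth and $1$-periodic in $\theta$, so each of its derivatives is bounded on $\mathbb R\times K(1)$. Differentiating $\Phi_t(z)=\Psi(t/\tau(E(z)),z)$ gives
$$\|D^m\Phi_t\|_{K(1)}\le C_m(1+|t|)^m\qquad\text{for all } m\ge 0,\ t\in\mathbb R. \tag{2}$$

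In continuous time, this example is easy. Replacing $\sin x$ by its Taylor polynomial preserves both structures exactly. By Grönwall's inequality, degree $O(T)$ then achieves any fixed accuracy up to time $T$.

## 3. Lower bounds

### 3.1. Approximating a flow map over a long horizon

**Theorem 3.1.** *Let $\Phi_T$ be the time-$T$ map of (1) and let $\Omega=[-1,1]^2$. There is a constant $c>0$ such that, for all $T>0$, every polynomial automorphism $p$ with $\|p-\Phi_T\|_\Omega\le1/5$ has*
$$\deg p\ \ge\ 2^{cT-2}.$$
*In particular, the bound holds for every polynomial map with this accuracy that satisfies **Rev**.*

For a continuous path $\xi$ in $\mathbb R^2\setminus\{0\}$, let $\Theta(\xi)$ be the absolute value of the net change in its argument. The proof rests on the fact that an automorphism can create only logarithmically many turns.

**Proposition 3.2.** *Let $z(\cdot)$ and $w(\cdot)$ be continuous paths in $\mathbb R^2$ with $z(a)\neq w(a)$ for all $a$. For every polynomial automorphism $p$,*
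$$\Theta\big(p(z)-p(w)\big)\le\Theta(z-w)+\pi\,(3\log_2\deg p+1).$$

*Proof.* We follow the difference of the two points through the factors in Theorem 2.1.

An affine factor acts on the difference by a positive definite matrix followed by an orthogonal one. The orthogonal matrix preserves $\Theta$. The positive definite matrix turns every vector by an angle in $(-\pi/2,\pi/2)$, so it changes $\Theta$ by at most $\pi$.

A shear $W_v$ preserves the second coordinate of the difference. If that coordinate is zero, it preserves the whole difference. Hence the old and new differences never point in opposite directions. The angle between them is therefore a continuous function with values in $(-\pi,\pi)$, and $\Theta$ changes by at most $2\pi$.

The total change is at most $(k+1)\pi+2k\pi$, and $k\le\log_2\deg p$. ∎

*Proof of Theorem 3.1.* Take $z(a)=(a,0)$ for $a\in[\frac12,1]$, and $w\equiv0$. Then $\Theta(z-w)=0$. Let $\theta(t,a)$ be the continuous argument of $\Phi_t(z(a))$ with $\theta(0,a)=0$, and let $\tau_a$ be the period of $z(a)$.

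Along these orbits, $x\dot y-y\dot x=-x\sin x-y^2<0$. Thus $\theta$ decreases in $t$, and it loses $2\pi$ in each period. It follows that $|\theta(T,a)+2\pi T/\tau_a|\le2\pi$, and so
$$\Theta(\Phi_T(z))\ge2\pi\nu T-4\pi,\qquad\text{where }\ \nu:=1/\tau_{1/2}-1/\tau_1>0.$$

Since $\Phi_T(0)=0$, the vector $p(z(a))-p(0)$ is within $2/5$ of $\Phi_T(z(a))$. On the other hand,
$$\|\Phi_T(z(a))\|_2^2\ge2E(z(a))\ge2(1-\cos\tfrac12)>(2/5)^2.$$
The angle between these two vectors is therefore acute, which gives $\Theta(p(z)-p(0))\ge2\pi\nu T-5\pi$. Proposition 3.2 now yields $\log_2\deg p\ge\frac23\nu T-2$. ∎

### 3.2. Approximating an analytic flow map to high accuracy

We now fix $T=1$ and let the degree grow. In this subsection, constants may depend on $n$.

**Theorem 3.3.** *Let $n\ge2$ be even and $\Omega=[-1,1]^n$. There is a smooth, compactly supported Hamiltonian $H$, analytic on $[-6,6]^n$ and with $H\circ R=H$, whose time-one map $\Phi$ has the following properties. Unconstrained polynomial maps of degree $d$ approximate $\Phi$ on $\Omega$ with error $O(4^{-d})$. However, there is a constant $C$ such that, for all sufficiently large $d$ and every polynomial map $p$ of degree at most $d$:*

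*(i) if $p$ satisfies **Symp**, then $\|p-\Phi\|_\Omega\ge\exp(-Cd^{\,n/(n+1)}\log d)$;*

*(ii) if $n=2$ and $p$ is an automorphism, in particular if $p$ satisfies **Rev**, then $\|p-\Phi\|_\Omega\ge\exp(-C\log^2d)$.*

For the Hamiltonian constructed below, the Taylor polynomials of $X_H$ satisfy both continuous-time constraints exactly and converge geometrically. The loss is thus specific to discrete time.

The reason for (i) is a shortage of parameters. Hamiltonian vector fields of degree $d$ form a space whose dimension has order $d^n$. Symplectic maps lose a full power of $d$.

**Proposition 3.4.** *The real algebraic set $\mathcal V_d$ of symplectic polynomial maps of $\mathbb R^n$ of degree at most $d$ has dimension at most $\binom{2d+n-1}{n-1}+\binom{n+2}{2}$.*

*Proof.* For $1\le d'\le d$, the symplectic maps of degree exactly $d'$ form a semialgebraic set, hence a finite union of manifolds. It suffices to bound the tangent space of one of these manifolds at a point $p$.

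A tangent vector is a polynomial map $q$ of degree at most $d'$ with $Dq^TJDp+Dp^TJDq=0$. This identity says that the vector field $Dp^TJq$ has a symmetric Jacobian. So $Dp^TJq=\nabla G$ for a unique polynomial $G$ with $G(0)=0$, and $\deg G\le2d$. Since $Dp\,J\,Dp^T=J$, we have
$$q=-Dp\,J\,\nabla G. \tag{3}$$
In particular, the linear map $q\mapsto G$ is injective.

Let $P$ be the leading form of a component of $p$ of degree $d'$. Suppose that $G$ has degree $m\ge3$ and leading form $\hat G$. In the chosen component of (3), the terms of degree $d'+m-2>d'$ must vanish. This gives $\nabla P^TJ\nabla\hat G=0$, so $\hat G$ is a first integral of the nonzero vector field $X_P$.

Fix an affine hyperplane that is transversal to $X_P$ at some point. A polynomial first integral that vanishes on this hyperplane vanishes on an open set, and hence is zero. The first integrals of degree at most $2d$ therefore form a space of dimension at most $\binom{2d+n-1}{n-1}$.

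A space of polynomials has the same dimension as the span of its leading forms. Forms of degree at most two contribute at most $\binom{n+2}2$, and the bound follows. ∎

We also need the following bound on the number of sign patterns on a variety.

**Theorem 3.5** (Basu, Pollack, and Roy [4]). *Let $V\subseteq\mathbb R^Q$ be a real algebraic set of dimension $m$, defined by polynomials of degree at most $\Delta$. Any $S$ polynomials of degree at most $\Delta$ realize at most*
$$\sum_{i\le m}\binom Si4^i\,\Delta(2\Delta-1)^{Q-1}\ \le\ (1+4S)^m(2\Delta)^Q$$
*sign patterns on $V$.*

*Proof of Theorem 3.3.* We choose $H$ at random and show that it works almost surely.

**Step 1: a random Hamiltonian.** Let $\mathcal A$ be the set of multi-indices $\alpha$ with $|\alpha|\ge3$ and even total degree in $y$. Put
$$H(z)=\sum_{\alpha\in\mathcal A}c_\alpha\,\rho^{|\alpha|}z^\alpha,$$
where the $c_\alpha$ are independent and uniform on $[-1,1]$. Fix $\rho\in(0,1)$ so small that, for every choice of the $c_\alpha$, the series converges and $|\partial_iH|\le\frac12$ on the complex polydisk of radius $7$. On $\mathbb R^n$, multiply $H$ by an $R$-invariant smooth cutoff that is supported in $(-7,7)^n$ and equals one near $[-6,6]^n$.

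The map $\Phi$ extends holomorphically to the polydisk of radius $4$, with components bounded by $5$. Apply Cauchy's estimates to $t\mapsto\Phi(tz)$ for $z\in\Omega$. They show that the Taylor polynomial $\Phi^{[d]}$ of degree $d$ approximates each component of $\Phi$ within $2\cdot4^{-d}$ on $\Omega$.

Since $X_H$ vanishes to second order at the origin, the homogeneous part of $\Phi$ of degree $l\ge2$ is that of $X_H$ plus a polynomial expression in the $c_\beta$ with $|\beta|\le l$. For each $\alpha\in\mathcal A$, choose an index $i$ with $\alpha_i>0$. One component of $X_H$ equals $\pm\partial_iH$. For an analytic map $g$, let $\ell_\alpha(g)$ be the Taylor coefficient of $z^\alpha/z_i$ in the same component of $g$, divided by $\pm\alpha_i\rho^{|\alpha|}$. Then
$$\ell_\alpha(\Phi)=c_\alpha+\big(\text{a polynomial in the }c_\beta\text{ with }|\beta|<|\alpha|\big). \tag{4}$$

For $j\ge3$, collect the $\ell_\alpha$ with $|\alpha|\le j$ into a linear map $\ell^j$ with values in $\mathbb R^M$. Here $M=M(j)$ has order $j^n$. The change of variables (4) is triangular and preserves volume, so $\ell^j(\Phi)$ has a probability density bounded by one. It takes values in $[-B,B]^M$, where $B:=5\rho^{-j}$.

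**Step 2: random Taylor coefficients avoid small varieties.** Set $\eta_j:=e^{-2j}/(153MB)$, and note that $\eta_j\ge e^{-Cj}$. Let $V\subseteq\mathbb R^Q$ be a real algebraic set of dimension at most $M/2$, defined in degree at most $\Delta$. Let $F:\mathbb R^Q\to\mathbb R^M$ be a polynomial map of degree at most $\Delta$. We claim that
$$\mathbb P\big[\operatorname{dist}_\infty(\ell^j(\Phi),F(V))<\eta_j\big]\le(2\Delta)^Qe^{-jM}. \tag{5}$$

Apply Theorem 3.5 to the polynomials $F_i-k\eta_j$, where $k$ is an integer with $|k|\le B/\eta_j+3$. There are at most $4MB/\eta_j$ of them. Hence $F(V)\cap[-B-\eta_j,B+\eta_j]^M$ is covered by at most $(17MB/\eta_j)^{M/2}(2\Delta)^Q$ cubes of side $\eta_j$.

The $\eta_j$-neighborhood of each cube has volume $(3\eta_j)^M$. The probability in (5) is therefore at most $(2\Delta)^Q(153MB\eta_j)^{M/2}$, which proves the claim.

**Step 3: symplectic maps.** Take $V=\mathcal V_d$, $F=\ell^j$, $\Delta=2$, and $Q=n\binom{d+n}{n}$. Let $j=\lceil Ad^{\,n/(n+1)}\rceil$ for a large constant $A$.

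Then $M$ has order $d^{\,n^2/(n+1)}$. Since $n^2/(n+1)>n-1$, Proposition 3.4 gives $\dim\mathcal V_d\le M/2$ for large $d$. Moreover, $jM$ is at least a constant times $A^{n+1}d^n$. If $A$ is large enough, the right side of (5) is at most $e^{-d}$.

**Step 4: planar automorphisms.** Let $n=2$, $k=\lfloor\log_2d\rfloor$, and $j=Ak$ for a large integer constant $A$. After padding with identity maps, Theorem 2.1 writes every automorphism $p$ of degree at most $d$ with $k$ shears and $k+1$ affine maps.

Recenter each factor along the successive images of the origin. This writes $p-p(0)$ as a composition of $k+1$ linear maps and $k$ shears $W_{v_i}$ with $v_i(0)=0$. Terms of the $v_i$ of degree above $j$ do not affect $\ell^j(p)$. Thus $\ell^j(p)\in F(\mathbb R^Q)$ for a fixed polynomial map $F$, where $Q=kj+4(k+1)$.

By induction on $i$, a Taylor coefficient of order $l$ of a composition of $i$ such factors has degree at most $il$ in the parameters. So we may take $V=\mathbb R^Q$ and $\Delta=(2k+1)j$. Since $M$ has order $j^2$, we have $Q\le M/2$ when $A$ is large. For large $k$, the right side of (5) is then at most $e^{-k}$.

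**Step 5: conclusion.** Apply the Borel–Cantelli lemma over $d$ in Step 3 and over $k$ in Step 4. Almost surely, for all large $d$, every $p$ as in (i) or (ii) satisfies
$$\|\ell^j(p)-\ell^j(\Phi)\|_\infty\ge\eta_j,$$
with the corresponding value of $j\le d$.

By Markov's inequality, taking a partial derivative of a polynomial of degree at most $d$ multiplies its maximum modulus on $\Omega$ by at most $d^2$. Applying this repeatedly to $p-\Phi^{[d]}$ gives
$$\eta_j\le\rho^{-j}d^{2j}\big(\|p-\Phi\|_\Omega+2\cdot4^{-d}\big).$$
In both cases $j\log d=o(d)$. Hence $\|p-\Phi\|_\Omega\ge d^{-3j}$ for large $d$, which proves (i) and (ii). ∎

## 4. Approximation results

Throughout this section, $n=2$ and "smooth" means $C^\infty$.

### 4.1. Approximating a map while exactly satisfying side information

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $\Phi$ be a smooth diffeomorphism of $\mathbb R^2$ with $\det D\Phi=1$, and let $\Omega$ be any compact set. For every $\varepsilon\in(0,1)$, there is a polynomial automorphism $p$ with*
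$$\det Dp=1,\qquad\|p-\Phi\|_\Omega\le\varepsilon,\qquad\deg p\le C_{\Phi,\Omega}\,\varepsilon^{-C_0}.$$

**Theorem 4.2.** *Let $\Phi_T$ be the time-$T$ map of (1) and let $\Omega=[-1,1]^2$. There is an absolute constant $C$ such that, for all $T\ge1$ and $\varepsilon\in(0,1)$, some polynomial map $p$ satisfies both **Rev** and **Symp** and has*
$$\|p-\Phi_T\|_\Omega\le\varepsilon,\qquad\deg p\le C^T\varepsilon^{-C}.$$

We write $\|g\|_{m,K}:=\max_{|\beta|\le m}\|\partial^\beta g\|_K$. Both proofs start from a rough approximation, which the following theorem supplies.

**Theorem 4.3** (Turaev [16]). *Let $\Phi$ be a smooth diffeomorphism of $\mathbb R^2$ with $\det D\Phi=1$. For every compact set $K$, integer $m\ge0$, and $\zeta>0$, there is a polynomial automorphism $p$ with $\det Dp=1$ and $\|p-\Phi\|_{m,K}\le\zeta$.*

Fix $s:=400$. We say that $g$ has *type $(L,\lambda)$* on $K$, where $L,\lambda\ge1$, if $\|D^mg\|_K\le L\lambda^{m-1}$ for $1\le m\le s$. We use three standard facts.

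- **Interpolation.** If $K$ is compact and convex with $B(0,1)\subseteq K\subseteq B(0,r)$, then
$$\|e\|_{m,K}\le C_r\|e\|_{0,K}^{1-m/s}\|e\|_{s,K}^{m/s}\qquad\text{for } 0\le m\le s.$$
In particular, if $\|e\|_{0,K}\le1/\lambda$ and $\|e\|_{s,K}\le\lambda^{s-1}$, then $\mathrm{id}+e$ has type $(C_r,\lambda)$ on $K$, after enlarging $C_r$.

- **Chain rule.** If $g_1$ has type $(L_1,\lambda)$ on $K$ and $g_2$ has type $(L_2,\lambda)$ on $g_1(K)$, then $g_2\circ g_1$ has type $(CL_2L_1^s,\lambda)$ on $K$.

- **Jackson's theorem** (see, e.g., [3]). Let $I$ be a fixed interval or square and let $m<k$. For every smooth $u$ and every $d\ge1$, some polynomial $P$ of degree at most $d$ has $\|u-P\|_{m,I}\le C_kd^{\,m-k}\|u\|_{k,I}$.

Degrees multiply under composition, so we must use very few shears. The next lemma reduces an error superlinearly with a number of shears that does not depend on the size of the error.

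**Lemma 4.4.** *There is an absolute constant $C_0$, and for every $r\ge1$ a threshold $\lambda_*(r)$, with the following property. Let $\lambda\ge\lambda_*(r)$ and $\mu:=\lambda^{5/4}$. Let $K$ be compact and convex with $B(0,1)\subseteq K\subseteq B(0,r)$, and let $K'$ be a compact set whose $(1/\lambda)$-neighborhood lies in $K$. Suppose that $g:\mathbb R^2\to\mathbb R^2$ is smooth, $\det Dg=1$, and*
$$\|g-\mathrm{id}\|_{0,K}\le\lambda^{-19},\qquad\|g-\mathrm{id}\|_{s,K}\le\lambda^{s}. \tag{6}$$
*Then there is a composition $q$ of polynomial shears with $\deg q\le\lambda^{C_0}$ and*
$$\|q\circ g-\mathrm{id}\|_{0,K'}\le\mu^{-20},\qquad\|q\circ g-\mathrm{id}\|_{s,K'}\le\mu^{s-1}. \tag{7}$$

*Proof.* Put $e:=g-\mathrm{id}$, $\eta:=\lambda^{-19}$, and $h:=\lambda^{-9/8}$. Implied constants depend only on $r$, and we take $\lambda$ large whenever needed. By interpolation, $\|e\|_{1,K}\le\lambda^{-17}$. Since $\eta\le h$ and $\lambda^s\le h^{1-s}$, the map $g$ has type $(O(1),1/h)$ on $K$.

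**Step 1: the error is nearly Hamiltonian.** Define
$$H(z):=\int_0^1\big(x\,e_2(tz)-y\,e_1(tz)\big)\,dt.$$
Differentiating under the integral gives
$$X_H(z)=-e(z)+z\int_0^1t\,(\operatorname{div}e)(tz)\,dt.$$
The condition $\det Dg=1$ reads $\operatorname{div}e=-\det De$. Therefore, on $K$,
$$X_H=-e+O(\lambda^{-34}),\qquad H=O(\eta),\qquad\|H\|_{s,K}=O(\lambda^s).$$

**Step 2: separating the variables.** We need a smooth function $\chi$, supported in $[-w,w]$ with $w:=s+1$, such that
$$\sum_{k\in\mathbb Z}P(k)\chi(t-k)=P(t)$$
for all polynomials $P$ of degree at most $s$. Take a smooth $\psi$ supported in $[-1,1]$ whose integer translates sum to one. Let $L_0,\dots,L_s$ be the Lagrange basis for the nodes $0,\dots,s$. Then $\chi(t):=\sum_{i=0}^s\psi(t+i)L_i(t+i)$ has the required property.

Define
$$\tilde H(x,y):=\sum_{(kh,lh)\in K}H(kh,lh)\,\chi(x/h-k)\,\chi(y/h-l).$$
For $z\in K'$, all grid points within $2wh$ of $z$ lie in $K$. Comparing $H$ with its Taylor polynomial of degree $s-1$ at $z$ gives $\nabla\tilde H(z)-\nabla H(z)=O(\lambda^sh^{s-1})=O(\lambda^{-48})$. Hence
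$$X_{\tilde H}=-e+O(\lambda^{-34})\quad\text{on }K'. \tag{8}$$

We can write $\tilde H=\sum_{|k|\le r/h}u_k(x)v_k(y)$, where
$$u_k(x):=\sqrt\eta\,\chi(x/h-k),\qquad v_k(y):=\frac1{\sqrt\eta}\sum_{l:\,(kh,lh)\in K}H(kh,lh)\,\chi(y/h-l).$$
For $m\le s+1$, the $m$-th derivatives of $u_k$ and $v_k$ are $O(\sqrt\eta\,h^{-m})$. Each $v_k$ is supported in $|y|\le r+1$. Note that $\sqrt\eta=o(h)$.

**Step 3: one product is one commutator.** Let $[u,v]:=W_{-v}\circ V_{-u}\circ W_v\circ V_u$. This map sends $(x,y)$ to $(x_2,y_2)$, where
$$y_1=y+u(x),\quad x_1=x+v(y_1),\quad y_2=y_1-u(x_1),\quad x_2=x_1-v(y_2).$$
Thus $x_2-x=v(y_1)-v(y_2)$ and $y_2-y=u(x)-u(x_1)$. Taylor's theorem gives
$$[u_k,v_k]=\mathrm{id}+X_{u_kv_k}+O(\eta^{3/2}h^{-2}). \tag{9}$$
By the chain rule, $[u_k,v_k]$ has type $(O(1),1/h)$.

**Step 4: performing many commutators at once.** Composing all the maps in (9) would take on the order of $1/h$ shears. Instead, we lift the vertical strips on which they act to different heights. A single horizontal shear can then treat each strip separately.

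Let $N:=2w+7$ and $L:=2r+5$. Fix a smooth $\omega$ that equals one on $[-w-2,w+2]$ and is supported in $[-w-3,w+3]$. For a residue class $j$ modulo $N$, define
$$u:=\sum_{k\equiv j}u_k,\qquad v(y):=\sum_{k\equiv j}v_k(y-kL),\qquad\sigma(x):=\sum_{k\equiv j}kL\,\omega(x/h-k),$$
where the sums are restricted to $|k|\le r/h$. Set
$$G_j:=V_{-\sigma}\circ[u,v]\circ V_\sigma .$$

Consider a point $(x,y)$ with $|y|<r+2$. During the six shears, its first coordinate moves by $O(\sqrt\eta)=o(h)$. There are two cases.

- Suppose that $|x-kh|<(w+1)h$ for some index $k$ in the sums. Then $\sigma=kL$ and $u=u_k$ at every point visited. The horizontal shears are evaluated at heights within $r+3$ of $kL$, where $v=v_k(\cdot-kL)$. Hence $G_j(x,y)=[u_k,v_k](x,y)$.
- Suppose that $|x-kh|>(w+\frac12)h$ for all indices $k$ in the sums. Then $u$ vanishes at every point visited, and $G_j(x,y)=(x,y)$.

The two cases describe open sets that cover the region $|y|<r+2$. On this region, $G_j$ therefore has type $(O(1),1/h)$, and
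$$G_j=\mathrm{id}+\sum_{k\equiv j}X_{u_kv_k}+O(\eta^{3/2}h^{-2}).$$

The vector field in this formula has size $O(\eta/h)$ and Lipschitz constant $O(\eta/h^2)$. Let $G$ be the composition of the $N$ maps $G_j$. Using (8), we obtain on $K'$
$$G\circ g-\mathrm{id}=e+X_{\tilde H}+O(\eta^{3/2}h^{-2}+\eta^2h^{-3})=O(\lambda^{-26}).$$
The chain rule also gives $\|G\circ g-\mathrm{id}\|_{s,K'}=O(h^{1-s})$. Since $\mu^{-20}=\lambda^{-25}$ and $1/h=o(\mu)$, the map $G$ satisfies (7) with both right sides halved.

**Step 5: passing to polynomials.** The map $G$ consists of $6N$ shears. Their profiles $\pm u,\pm v,\pm\sigma$ have derivatives up to order $s+1$ bounded by $h^{-s-3}$. The successive images of $g(K')$ have coordinates of size $O(1/h)$.

Fix $b>0$. By Jackson's theorem after rescaling, each profile can be approximated within $h^b$ in the $C^s$ norm on $[-h^{-2},h^{-2}]$ by a polynomial of degree at most $h^{-b-C_1}$. Let $q$ be the resulting composition of polynomial shears.

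By the chain rule and the mean value theorem, each of the $6N$ compositions amplifies $C^s$ errors by at most a fixed power of $1/h$. So, for large $b$, the perturbed images stay in $[-h^{-2},h^{-2}]^2$ and
$$\|q\circ g-G\circ g\|_{s,K'}\le h^{b-C_2}.$$
Here $C_1$ and $C_2$ are absolute constants, independent of $b$. A sufficiently large absolute $b\ge C_2+30$ gives (7). Finally, $\deg q\le h^{-6N(b+C_1)}=:\lambda^{C_0}$. ∎

In both proofs below, $\lambda_0$ is a large constant and $\lambda_{i+1}:=\lambda_i^{5/4}$. Conclusion (7) at step $i$ implies hypothesis (6) at step $i+1$. We also have $\prod_{l\le i}\lambda_l\le\lambda_i^5$.

*Proof of Theorem 4.1.* Choose $r\ge2$ with $\Phi(\Omega)\subseteq B(0,r-1)$. Take $\lambda_0\ge\lambda_*(r)$ so large that $\sum_i1/\lambda_i\le1$. Let $K_i$ be the closed disk about the origin of radius $r-\sum_{l<i}1/\lambda_l$.

Theorem 4.3 gives $p_0$ with $\|p_0\circ\Phi^{-1}-\mathrm{id}\|_{s,K_0}\le\lambda_0^{-20}$. Given $p_i$, apply Lemma 4.4 to $g=p_i\circ\Phi^{-1}$ with $\lambda=\lambda_i$, $K=K_i$, and $K'=K_{i+1}$. Call the resulting map $q_i$ and set $p_{i+1}:=q_i\circ p_i$. Then $\|p_i-\Phi\|_\Omega\le\lambda_i^{-20}$ for all $i$.

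Stop at the first $i$ with $\lambda_i^{-20}\le\varepsilon$. If $i\ge1$, then $\lambda_{i-1}<\varepsilon^{-1/20}$, and so
$$\deg p_i\le\lambda_{i-1}^{5C_0}\deg p_0\le\varepsilon^{-C_0}\deg p_0.\qquad∎$$

*Proof of Theorem 4.2.* We double the horizon repeatedly and correct the error after each doubling. Write $T/2=2^kt_0$ with $t_0\in[\frac12,1]$ and an integer $k\ge0$. Set
$$t_i:=2^{\min(i,k)}t_0,\qquad\kappa_i:=1-\sum_{l<i}4/\lambda_l,\qquad K_i:=K(\kappa_i).$$
Choose $\lambda_0\ge\lambda_*(3)$ so large that, for all $i$,
$$\kappa_i\ge0.98\qquad\text{and}\qquad(2+2^i)^{C_3}\le\lambda_i, \tag{10}$$
where $C_3$ is a sufficiently large absolute constant. This choice does not depend on $T$ or $\varepsilon$.

We construct automorphisms $p_i$ with $\det Dp_i=1$ such that $g_i:=p_i\circ\Phi_{-t_i}$ satisfies
$$\|g_i-\mathrm{id}\|_{0,K_i}\le\lambda_i^{-20},\qquad\|g_i-\mathrm{id}\|_{s,K_i}\le\lambda_i^{s-1}. \tag{11}$$

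**Initial step.** Theorem 4.3 provides $p_0$ with strict inequalities in (11). These persist for nearby values of $t_0$. By compactness of $[\frac12,1]$, we may assume that $\deg p_0$ is bounded by an absolute constant.

**Doubling.** For $i<k$, consider
$$\tilde g:=p_i\circ p_i\circ\Phi_{-2t_i}=g_i\circ\Phi_{t_i}\circ g_i\circ\Phi_{-t_i}\qquad\text{on }\ \tilde K:=K(\kappa_i-2/\lambda_i).$$
Each of the four factors on the right is evaluated inside $K_i$. By (2) and convexity of $K_i$, we have $\|\tilde g-\mathrm{id}\|_{0,\tilde K}\le C(1+t_i)\lambda_i^{-20}$. By (2), interpolation, and the chain rule, $\tilde g$ has type $((2+t_i)^C,\lambda_i)$ on $\tilde K$ for an absolute constant $C$.

In view of (10), the map $\tilde g$ satisfies (6) on $\tilde K$ with $\lambda=\lambda_i$. Lemma 4.4 with $K'=K_{i+1}$ gives $q_i$ such that $p_{i+1}:=q_i\circ p_i\circ p_i$ satisfies (11). The degrees obey
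$$\log\deg p_{i+1}\le2\log\deg p_i+C_0(5/4)^i\log\lambda_0.$$
Since $5/4<2$, this recursion gives $\log\deg p_k=O(2^k)=O(T)$.

**Refining.** For $i\ge k$, apply Lemma 4.4 directly to $g_i$ and set $p_{i+1}:=q_i\circ p_i$. Stop at the first $i\ge k$ with $\lambda_i^{-19}\le\varepsilon$, and let $P:=p_i$. As in the previous proof, $\deg P\le\varepsilon^{-C_0}\deg p_k$.

**Symmetrizing.** Let $p:=R\circ P^{-1}\circ R\circ P$. Then $p\circ R\circ p=R$ and $\det Dp=1$. By Theorem 2.1, $\deg p\le(\deg P)^2\le C^T\varepsilon^{-C}$.

To bound the error, put $t:=T/2$ and $\zeta:=\lambda_i^{-20}$, and let $z\in\Omega$. The point $z':=RP(z)$ is within $\zeta$ of $R\Phi_t(z)\in K(0.96)$. So the closed disk of radius $\zeta$ around $z'$ lies in $K_i$. By (11), the map $\xi\mapsto z'+\xi-g_i(\xi)$ sends this disk into itself.

Brouwer's theorem gives a point $\xi$ in the disk with $g_i(\xi)=z'$. Hence $p(z)=R\Phi_{-t}(\xi)$, where $\|\xi-R\Phi_t(z)\|_2\le2\zeta$. Since $R\circ\Phi_{-t}\circ R\circ\Phi_t=\Phi_T$, the bounds (2) and (10) give
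$$\|p(z)-\Phi_T(z)\|_2\le C(1+t)\zeta\le\lambda_i^{-19}\le\varepsilon.\qquad∎$$

### 4.2. Approximating a map while approximately satisfying side information

**Proposition 4.5.** *Let $\Phi_T$ be the time-$T$ map of (1) and let $\Omega=[-1,1]^2$. For all $\varepsilon,\delta,\gamma>0$ and $T\ge1$, there is a polynomial map $p$ of degree at most $C_{\varepsilon,\delta,\gamma}T^{1+\gamma}$ that $\delta$-satisfies **Rev** and **Symp** and has $\|p-\Phi_T\|_\Omega\le\varepsilon$.*

*Proof.* Choose an integer $k$ with $(1+\gamma)(k-1)\ge k+1$, and let $d=\lceil AT^{1+\gamma}\rceil$ with $A\ge1$. Multiply $\Phi_T$ by a fixed smooth cutoff that equals one on $K(0.98)$ and is supported in $K(1)$. Jackson's theorem on $[-2,2]^2$, together with (2), gives $p$ of degree at most $d$ with
$$\zeta:=\|p-\Phi_T\|_{1,K(0.98)}\le C_kT^kd^{\,1-k}\le C_k/(AT).$$
For large $A$, we have $Rp(\Omega)\subseteq K(0.98)$. The map $\Phi_T$ satisfies both constraints, and $\|D\Phi_T\|_{K(1)}=O(T)$. So $p$ violates each constraint by $O(T\zeta)=O(C_k/A)$ on $\Omega$. It remains to take $A$ large in terms of $\varepsilon$, $\delta$, and $\gamma$. ∎

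## 5. Discussion and future research directions

For the pendulum, the approximate form of the theory in [1] carries over to discrete time at nearly linear cost. The exact form carries over only at exponential cost. Our results concern the uniform error and the total degree, which determines the size of a model parameterized by its coefficients. A map of high degree may still be cheap to evaluate when it is stored as a composition. The results are also asymptotic: our value of $c$ in Theorem 3.1 is about $0.005$, and our value of $C_0$ is very large.

The following questions remain open.

- Theorem 3.1 and Theorem 3.3(ii) require a polynomial inverse, which **Rev** guarantees. A planar map that satisfies **Symp** and violates either bound would refute the Jacobian conjecture in the plane. To our knowledge, that case is open, although the conjecture fails in higher dimensions (see [10]). Can these two bounds be proved for **Symp** alone without settling it?
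- For analytic symplectic diffeomorphisms of the plane, the worst-case degree of an $\varepsilon$-approximation by automorphisms is at most polynomial in $1/\varepsilon$. Theorem 3.3(ii) gives a map, analytic near $\Omega$, that needs degree $\exp(c\sqrt{\log(1/\varepsilon)})$. Which of these bounds is closer to the truth?
- The Hamiltonian in Theorem 3.3 is chosen at random. Does geometric convergence already fail for the time-one map of the pendulum?
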